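# Universal Scalarization of Regular Cones in Separable Spaces

Claude

*Autonomous unpublished manuscript*

**Summary:** Let a separable Banach space, or more generally a separable F-space, be ordered by a closed cone. We prove that the cone is regular if and only if there is a single continuous increasing function whose minimizing sequences on every lower bounded set are approximately efficient with error tending to zero. Equivalently, a single upper semicontinuous increasing function has a strong minimum on every nonempty closed lower bounded set. Functions of both kinds exist uniformly close to any continuous increasing function. For a fixed set $H$, the existence of $H$-efficient points in all nonempty lower bounded sets is likewise equivalent to the existence of a continuous scalarization. In a Banach space, a Lipschitz function of the first kind exists exactly when the cone satisfies a lower $q$-estimate for some finite $q$. The characterizations of regularity fail without separability, even in reflexive spaces.

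**AMS 2020 Subject Classification:** Primary: 90C29; Secondary: 46B40, 49J27, 03E15

**Key words:** Regular cones, $H$-efficient points, scalarization, well-posedness, ordinal ranks.

## 0. Introduction

Efficient points are usually obtained either by following a decreasing sequence or net (see e.g. [2]) or by minimizing an increasing real function. Németh [15] determined the scope of the first method. He introduced $H$-efficient points, which cannot be improved by any vector of a given set $H$ in the positive cone. He then showed that their existence in all lower bounded sets, for all $H$ staying away from the origin, characterizes the regular cones among the complete ones. Here we ask whether the second method has the same scope. When all lower bounded problems are solvable, does one scalar function solve them all?

Strict monotonicity is not enough. Without compactness a minimum need not exist, and almost minimal points can be far from efficient. For instance, the unit vectors of $\ell_2$ form a minimizing sequence on the positive cone for every strictly positive linear functional. Yet they stay at distance $1$ from the only efficient point.

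The earlier results known to us either restrict $H$ or let the function depend on the problem. Krasnosel'skiĭ [9, Chapter 1] showed that a cone in a Banach space is regular if it carries an increasing function that tends to infinity along all sums of positive vectors bounded away from zero. This condition is not necessary (Example 2.4). Han [7] obtains approximately efficient points from a linear functional with positive infimum on the set of improvements, and Qiu [16] assumes that the sum of $H$ and the cone is convex. By [15, Example 5.4], however, existence can be lost when $H$ is replaced by its convex hull. Scalar conditions for approximate efficiency are given in [6] and [5]; the exact test in [5] is centred at the point being tested. Perturbation principles such as [4], and [17] for increasing functions, produce a function adapted to a given problem.

Our main results answer the question affirmatively for closed cones in separable F-spaces. For arbitrary $H$, if all nonempty lower bounded sets have $H$-efficient points, then one continuous increasing function finds such points in all of them (Theorem 5.1). For a regular cone, one continuous function serves for all accuracies at once. If upper semicontinuity is allowed, one function makes minimization over every nonempty closed lower bounded set well posed (Theorem 6.1). These functions can be taken uniformly close to any prescribed continuous increasing function. This is a variational principle whose perturbation does not depend on the feasible set, and its validity characterizes regularity.

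The proofs attach countable ordinals to descents that are allowed summable errors, and then turn these ordinals into real functions. We use the boundedness theorem for well-founded relations [8], the lexicographic choice familiar from selection theorems [10], and the Urysohn–Nachbin construction of a function from its level sets [14]. Ordinal ranks have been applied to a different question on Banach lattices in [1].

Sections 1 and 2 contain the definitions and a criterion in terms of level sets. Sections 3 and 4 prepare the construction, and the main theorems follow in Sections 5 and 6. Section 7 determines the cones in Banach spaces for which a Lipschitz function suffices. Section 8 shows that convexity and uniform continuity cannot be required in general, and that separability cannot be omitted.

## 1. Basic Terminology

Throughout, $Y$ is a real *F-space*: a topological vector space whose topology is given by a complete metric $\|x-y\|$, where $\|x+y\|\le\|x\|+\|y\|$ and $\|-x\|=\|x\|$. Banach spaces, Fréchet spaces and the spaces $L_p[0,1]$ with $0\le p<1$ are examples. In a Banach space, $\|\cdot\|$ is the norm. Open balls are denoted by $B(c,r)$.

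The space is ordered by a closed convex cone $K\ne\{0\}$ with $K\cap(-K)=\{0\}$. A set is *lower bounded* if it lies in $a+K$ for some $a\in Y$. A function $\varphi$ is *increasing* if $y\le x$ implies $\varphi(y)\le\varphi(x)$. We put
$$d(y)=\operatorname{dist}(y,K).$$
This function is subadditive and decreasing, and $d(y)\le\|y\|$.

The letter $H$ always denotes a nonempty subset of $K\setminus\{0\}$. Following [15], a point $x\in M$ is *$H$-efficient* in $M$ if $(x-H-K)\cap M=\emptyset$. It is *efficient* if $(x-K)\cap M=\{x\}$. We write $H\text{-eff}\,M$ and $\operatorname{eff}M$ for the sets of these points.

We call $H$ *admissible* if every nonempty lower bounded set has an $H$-efficient point. Finite unions of admissible sets are admissible [15, Corollary 5.3]. An *$H$-descent* is a sequence $(x_n)$ with $x_n-x_{n+1}\in H+K$ for all $n$.

The cone is *regular* if every decreasing lower bounded sequence converges. For $0<\varepsilon\le1$ put
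$$K_\varepsilon=\{h\in K\mid \|h\|\ge\varepsilon\}.$$
After multiplying the metric by a constant, we may assume that these sets are nonempty.

Parts (a) and (b) of the next lemma are forms of [15, Proposition 5.1 and Theorem 8.1].

**Lemma 1.1:**

(a) *$H$ is admissible if and only if no $H$-descent is lower bounded.*

(b) *$K$ is regular if and only if every $K_\varepsilon$ is admissible.*

(c) *If $H$ is admissible, then $\inf_{h\in H}d(-h)>0$.*

**Proof:** (a) A nonempty set without $H$-efficient points contains an $H$-descent. The range of an $H$-descent has no $H$-efficient point.

(b) A decreasing sequence that is not Cauchy has a subsequence which is a $K_\varepsilon$-descent for some $\varepsilon$. Conversely, suppose that $x_{n+1}\le x_n-h_n$ with $h_n\in K_\varepsilon$. Then the sequence $x_1,\ x_1-h_1,\ x_2,\ x_2-h_2,\dots$ is decreasing, has the same lower bounds as $(x_n)$, and is not Cauchy.

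(c) Otherwise there are $h_n\in H$ and $k_n\in K$ with $\|h_n+k_n\|\le2^{-n}$. The $H$-descent $(-h_1-\dots-h_n)$ is then bounded below by $-\sum_n(h_n+k_n)$. ∎

A sequence $(x_n)$ in $M$ is *minimizing* for $\varphi$ if $\varphi(x_n)\to\inf_M\varphi$. The function has a *strong minimum* on $M$ if it has a minimizer in $M$ to which all minimizing sequences converge.

## 2. Scalarization of $H$-Efficiency: Definition, Level Criterion and Examples

**Definition 2.1:** An increasing function $\varphi:Y\to\mathbb R$ *scalarizes $H$-efficiency* if for every nonempty lower bounded set $M$ there is $\delta>0$ such that
$$\{x\in M\mid \varphi(x)<\inf\nolimits_M\varphi+\delta\}\subset H\text{-eff}\,M .$$
It is a *universal scalarization* if it scalarizes $K_\varepsilon$-efficiency for every $\varepsilon$. An *exact scalarization* is an upper semicontinuous increasing function $Y\to\mathbb R$ that has a strong minimum on every nonempty closed lower bounded set.

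The infimum above is finite because $\varphi$ is increasing. A universal scalarization scalarizes $H$-efficiency for every $H$ whose closure omits $0$. The minimizer of an exact scalarization is efficient, since it is unique.

The following condition resembles the contraction condition of Meir and Keeler [13].

**Lemma 2.2:** *An increasing function $\varphi$ scalarizes $H$-efficiency if and only if for all $a\in Y$ and $t\in\mathbb R$ there is $\delta>0$ such that*
$$y\ge a,\quad \varphi(y)\ge t,\quad h\in H\quad\Longrightarrow\quad\varphi(y+h)\ge t+\delta. \tag{2.1}$$

**Proof:** Suppose that the condition holds. Let $M\subset a+K$ be nonempty, and put $t=\inf_M\varphi$. If $x\in M$ is not $H$-efficient, then $x\ge y+h$ for some $y\in M$ and $h\in H$. Hence $\varphi(x)\ge t+\delta$.

Conversely, apply the definition to $M=\{y\ge a\mid\varphi(y)\ge t\}$, which we may assume nonempty. For $y\in M$ and $h\in H$, the point $y+h$ belongs to $M$ and is not $H$-efficient. This gives (2.1). ∎

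In particular, a universal scalarization satisfies $\varphi(y+h)>\varphi(y)$ for all $y\in Y$ and $h\in K\setminus\{0\}$.

**Example 2.3:** Let $Y$ be a Banach space. By (2.1), a positive continuous linear functional $f$ scalarizes $H$-efficiency exactly when $\inf_Hf>0$. In that case $\operatorname{co}H$ is admissible. Conversely, if $\operatorname{co}H$ is admissible, it has positive distance from $-K$ by Lemma 1.1(c), and separation yields such an $f$. Thus linear scalarization accounts precisely for the sets with admissible convex hull. It does not account for the admissible set in [15, Example 5.4].

**Example 2.4:** The usual cone of $c_0$ is regular. But no increasing real function $\varphi$ on it satisfies $\varphi(\varepsilon(e_1+\dots+e_n))\to\infty$ for every $\varepsilon>0$, where $e_n$ are the unit vectors. Otherwise we could choose $z_j=2^{-j}(e_1+\dots+e_{n_j})$ with $\varphi(z_j)\ge j$, and $\varphi(\sum_jz_j)$ could not be finite. So for a universal scalarization, the number $\delta$ in (2.1) must in general depend on the level $t$.

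## 3. Ordinal Ranks of Admissible Sets

In Sections 3 and 4, $Y$ is separable.

Let $\mathcal V$ be the countable family of balls with rational radii and with centres in a fixed countable dense set. Each ball is taken together with its centre and radius. Write $V'\Subset V$ if $\overline{V'}\subset V$ and the radius of $V'$ is at most half that of $V$.

Every point lies in all the members of some sequence $V_1\Supset V_2\Supset\cdots$. Since ordinals cannot decrease strictly forever, we have the following fact.

**Lemma 3.1:** *Let an ordinal $\alpha_V$ be given for each $V\in\mathcal V$, and let $a\in Y$. Then there are $V'\Subset V$ with $a\in V'$ and $\alpha_V\le\alpha_{V'}$.* ∎

On $Z=Y\times[0,1]$ define
$$(y,s)\preceq(x,r)\quad\Longleftrightarrow\quad d(x-y)\le r-s .$$
The second coordinate measures the total error still allowed in a descent.

**Proposition 3.2:** *Let $H$ be admissible. There are ordinal-valued functions $\rho_V$ on $Z$, $V\in\mathcal V$, which are bounded by a countable ordinal, are increasing for $\preceq$, and satisfy*
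$$\rho_{V'}(y,s)<\rho_V(y+h,s)\quad\text{whenever } V'\Subset V,\ \ y\in V'+K,\ \ h\in H,\ \ s\in[0,1]. \tag{3.1}$$

**Proof:** Give $\mathcal V$ the discrete topology. On the Polish space $Z\times\mathcal V$, write $(y,s,V')\lhd(x,r,V)$ if
$$V'\Subset V,\qquad y\in V'+K,\qquad \operatorname{dist}(x-y,H+K)\le r-s .$$
The second condition is open and the third is closed. Hence $\lhd$ is a Borel relation, whatever the set $H$.

We claim that $\lhd$ is well-founded. Suppose that $(y_{n+1},s_{n+1},V_{n+1})\lhd(y_n,s_n,V_n)$ for all $n$. Choose $b_n\in Y$ with
$$y_n-y_{n+1}+b_n\in H+K,\qquad\|b_n\|\le s_n-s_{n+1}+2^{-n}.$$
Then $\sum\|b_n\|<\infty$, and the points $x_n=y_n+\sum_{j\ge n}b_j$ form an $H$-descent. The balls $V_n$ shrink to a point $a$. For $m\ge2$ choose $a_m\in V_m$ with $y_m\ge a_m$. If $m>n$, then
$$x_n\ge x_m\ge a_m+\sum_{j\ge m}b_j .$$
The right side tends to $a$ and $K$ is closed, so $x_n\ge a$ for all $n$. This contradicts Lemma 1.1(a).

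The rank $\rho(p)=\sup\{\rho(p')+1\mid p'\lhd p\}$ is therefore defined. The rank function of an analytic well-founded relation on a Polish space is bounded by a countable ordinal [8, Theorem 31.1]. Put $\rho_V(y,s)=\rho(y,s,V)$. Then (3.1) follows from the definition of $\lhd$.

Finally,
$$\operatorname{dist}(x'-y,H+K)\le d(x'-x)+\operatorname{dist}(x-y,H+K).$$
So if $(x,r)\preceq(x',r')$, every predecessor of $(x,r,V)$ is a predecessor of $(x',r',V)$. Thus $\rho_V$ is increasing. ∎

We next combine countably many ordinal functions into one real function.

**Lemma 3.3:** *Let $\sigma_1,\sigma_2,\dots$ be ordinal-valued functions on a set $X$, each bounded by a countable ordinal. There is $\chi:X\to[0,1)$ with the following property:*

(i) *if $\sigma_j(x)\le\sigma_j(x')$ for all $j\le n$, then $\chi(x)\le\chi(x')+2^{-n}$.*

*Moreover, for each $t\in[0,1)$ there are ordinals $\alpha_1,\alpha_2,\dots$, called the digits of $t$, such that:*

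(ii) *for each $n$ there is $\delta>0$ such that $t\le\chi(x)<t+\delta$ implies $\sigma_j(x)=\alpha_j$ for all $j\le n$;*

(iii) *if $\sigma_j(x)\le\alpha_j$ for all $j$, then $\chi(x)\le t$.*

**Proof:** Let $\Lambda$ be a countable limit ordinal exceeding all the values. Choose numbers $0<c_\alpha\le1/2$, $\alpha<\Lambda$, with sum $1$, and put $\theta(\alpha)=\sum_{\beta<\alpha}c_\beta$. The intervals $[\theta(\alpha),\theta(\alpha+1))$ partition $[0,1)$, and their closures lie in $[0,1)$.

Subdivide each interval in the same proportions, and repeat. At stage $n$ we obtain a partition into half-open intervals $I(\alpha_1,\dots,\alpha_n)$ of length at most $2^{-n}$, arranged in lexicographic order. The closure of each lies in its parent. Hence every sequence in $\Lambda^{\mathbb N}$ determines exactly one point lying in all of its intervals. This gives a bijection $\pi:\Lambda^{\mathbb N}\to[0,1)$ that is increasing for the lexicographic order.

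Put $\chi(x)=\pi(\sigma_1(x),\sigma_2(x),\dots)$ and $(\alpha_j)=\pi^{-1}(t)$. Properties (i) and (iii) follow from the order and the lengths of the intervals. For (ii), take $t+\delta$ to be the right endpoint of $I(\alpha_1,\dots,\alpha_n)$. ∎

By (i), if all $\sigma_j$ are increasing for some preorder on $X$, then so is $\chi$.

## 4. Scales of Increasing Functions

Fix admissible sets $H_1\subset H_2\subset\cdots$.

**Definition 4.1:** A *scale* on an interval $J\subset\mathbb R$ is a family $(g_t)_{t\in J}$ of continuous increasing real functions on $Y$ with the following two properties.

(S1) For each $y$, the function $t\mapsto g_t(y)$ is nonincreasing and left continuous.

(S2) For all $a\in Y$, $k\in\mathbb N$ and $t\in J$ with $t<\sup J$, there is $t'>t$ in $J$ such that
$$g_t(y)\le g_{t'}(y+h)\qquad(y\ge a,\ h\in H_k).$$

By (S1), the number $t'$ in (S2) can be replaced by any number in $(t,t']$. Hence finite sums of scales are scales. Scales on adjacent closed intervals that agree at the common endpoint can be joined.

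**Proposition 4.2:** *Let $v\ge v'$ be bounded continuous increasing functions on $Y$. On every nondegenerate compact interval there is a scale that begins with $v$ and ends with $v'$.*

**Proof:** We may take the interval to be $[0,1]$. It suffices to find a scale with $g_0=1$ and $g_1=0$. Indeed, if $L$ is a positive bound for $|v|$ and $|v'|$, then the functions
$$\max\bigl(v',\min(v,\,L(2g_t-1))\bigr)$$
form the required scale.

Let $\rho^k_V$ be the functions given by Proposition 3.2 for $H_k$. Apply Lemma 3.3 to an enumeration of all of them. We obtain a $\preceq$-increasing function $\chi:Z\to[0,1)$. Let $g_t(y)$ be the length of the set
$$\{s\in[0,1]\mid\chi(y,s)\ge t\},$$
which is empty or an interval containing $1$. Then $g_0=1$ and $g_1=0$. Condition (S1) holds because $\{\chi\ge t\}=\bigcap_{t''<t}\{\chi\ge t''\}$.

If $s+d(x-y)\le1$, then $\chi(y,s)\le\chi(x,s+d(x-y))$. It follows that
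$$g_t(y)\le g_t(x)+d(x-y).$$
So $g_t$ is increasing and Lipschitz.

To check (S2), fix $a$, $k$ and $t<1$. Let $\alpha_V$ be the digit of $t$ corresponding to $\rho_V^k$. By Lemma 3.1 there are $V'\Subset V$ with $a\in V'$ and $\alpha_V\le\alpha_{V'}$. By Lemma 3.3(ii) there is $t'\in(t,1]$ such that
$$\rho^k_V=\alpha_V\quad\text{and}\quad\rho^k_{V'}=\alpha_{V'}\quad\text{on the set }\{t\le\chi<t'\}.$$

Let $y\ge a$, $h\in H_k$ and $\chi(y,s)\ge t$. If $\chi(y+h,s)<t'$, then both $(y,s)$ and $(y+h,s)$ lie in that set. Now (3.1) gives $\alpha_{V'}<\alpha_V$, a contradiction. Thus $\chi(y+h,s)\ge t'$, and consequently $g_t(y)\le g_{t'}(y+h)$. ∎

To obtain a continuous function from a scale, we need the scale to decrease strictly in $t$. The next lemma provides the necessary perturbations.

**Lemma 4.3:** *For each $k$ there are continuous increasing functions $\psi_k^-,\psi_k:Y\to[-1,0]$ such that $\psi_k^-(y)<\psi_k(y)$ for all $y$, and*
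$$\psi_k(y)\le\psi_k^-(y+h)\qquad(y\in Y,\ h\in H_k). \tag{4.1}$$

**Proof:** Let $\gamma=\inf_{h\in H_k}d(-h)$, which is positive by Lemma 1.1(c). Let $(b_j)_{j\ge1}$ be dense in $Y$, and put
$$\psi_k(y)=-\sum_{j\ge1}2^{-j}\min\bigl(1,\,d(y-b_j)/\gamma\bigr),\qquad\psi_k^-(y)=\sup_{h\in H_k}\psi_k(y-h).$$
Both functions are increasing and $(1/\gamma)$-Lipschitz, and (4.1) holds.

Given $y$, choose $j$ with $\|y-b_j\|\le\gamma/3$. Then $d(y-b_j)\le\gamma/3$, while $d(y-h-b_j)\ge2\gamma/3$ for every $h\in H_k$. Therefore $\psi_k^-(y)\le\psi_k(y)-2^{-j}/3$. ∎

## 5. Continuous Scalarization for a Fixed $H$

The existence problem for a fixed $H$ is the subject of [15, Sections 5 and 12]. The next theorem gives it a scalar criterion with no convexity, boundedness or closedness assumption on $H$.

**Theorem 5.1:** *Let $Y$ be a separable F-space ordered by a closed cone $K$, and let $H\subset K\setminus\{0\}$ be nonempty. The following assertions are equivalent:*

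(a) *Every nonempty lower bounded set has $H$-efficient points.*

(b) *Some increasing function scalarizes $H$-efficiency.*

(c) *For every continuous increasing $w:Y\to\mathbb R$ and every $\eta>0$, there is a continuous increasing $\varphi$ that scalarizes $H$-efficiency and satisfies $\sup_Y|\varphi-w|\le\eta$.*

*If countably many sets $H$ satisfy* (a), *then one function $\varphi$ in* (c) *can be chosen for all of them.*

**Proof:** The implications (c) ⇒ (b) ⇒ (a) are immediate. We prove (c) for a sequence of admissible sets $H_k$. Passing to finite unions, we may assume that $H_1\subset H_2\subset\cdots$. By rescaling $w$ and $\varphi$, we may take $\eta=2$.

*Construction of a strictly decreasing scale.* Choose a strictly increasing family $(\lambda_i)_{i\in\mathbb Z}$ in $(0,1)$. For $k\ge1$ and $i\in\mathbb Z$, set
$$P^k_{i/k}=(1-\lambda_i)\psi_k+\lambda_i\psi_k^- .$$
At each point of $Y$ these functions decrease strictly with $i$. Use Proposition 4.2 to fill in each interval $[i/k,(i+1)/k]$. This gives a scale $(P^k_t)_{t\in\mathbb R}$ such that, everywhere on $Y$,
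$$\psi_k^-\le P_t^k\le\psi_k,\qquad P^k_t>P^k_{t'}\quad\text{if }t'-t\ge2/k. \tag{5.1}$$
In the same way, the constants $P^0_i=-i$, $i\in\mathbb Z$, extend to a scale $(P^0_t)_{t\in\mathbb R}$ with $|P^0_t+t|\le1$. Put
$$p_t=w+P^0_t+\sum_{j\ge1}2^{-j}P^j_t .$$
The series converges uniformly in both $t$ and $y$. So each $p_t$ is continuous and increasing, (S1) holds, and
$$|p_t-(w-t)|\le2. \tag{5.2}$$
By (5.1), $t\mapsto p_t(y)$ is strictly decreasing for every $y$.

To verify (S2), fix $a$, $k$ and $t$. If $j\ge k$, then $H_k\subset H_j$. Hence for every $t'$, every $y$ and every $h\in H_k$,
$$P^j_t(y)\le\psi_j(y)\le\psi_j^-(y+h)\le P^j_{t'}(y+h).$$
The remaining scales $P^0,\dots,P^{k-1}$ are finite in number, so they satisfy (S2) with a common $t'>t$. Since $w$ is increasing, summation gives
$$p_t(y)\le p_{t'}(y+h)\qquad(y\ge a,\ h\in H_k). \tag{5.3}$$

*Construction of the function.* Define
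$$\varphi(y)=\sup\{t\mid p_t(y)\ge0\}.$$
By (5.2), $|\varphi-w|\le2$. Left continuity and strict decrease in $t$ give
$$\{\varphi\ge t\}=\{p_t\ge0\},\qquad\{\varphi>t\}=\bigcup_{t'>t}\{p_{t'}>0\}.$$
The first set is closed and stable under addition of $K$, and the second is open. Thus $\varphi$ is increasing and continuous. The first identity also turns (5.3) into (2.1) for $H_k$, with $\delta=t'-t$. Lemma 2.2 completes the proof. ∎

## 6. Regularity and Universal Scalarization

**Theorem 6.1:** *Let $Y$ be a separable F-space ordered by a closed cone $K$. The following assertions are equivalent:*

(a) *$K$ is regular.*

(b) *There is a universal scalarization.*

(c) *Every continuous increasing function on $Y$ is a uniform limit of continuous universal scalarizations.*

(d) *There is an exact scalarization.*

(e) *Every continuous increasing function on $Y$ is a uniform limit of exact scalarizations.*

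**Proof:** The equivalence of (a), (b) and (c) follows from Lemma 1.1(b) and Theorem 5.1, applied to the sets $K_{1/k}$. Clearly (e) implies (d).

(d) ⇒ (b): Let $\varphi$ be exact, and suppose that no $\delta>0$ satisfies (2.1) for some $a$, $t$ and $H=K_\varepsilon$. Then there are $y_n\ge a$ and $h_n\in K_\varepsilon$ with
$$t\le\varphi(y_n)\le\varphi(y_n+h_n)\to t .$$
Both $(y_n)$ and $(y_n+h_n)$ are minimizing on the closed set $\{y\ge a\mid\varphi(y)\ge t\}$. They must have the same limit, which contradicts $\|h_n\|\ge\varepsilon$.

(a) ⇒ (e): Let $w$ be continuous and increasing. By rescaling, it suffices to find an exact scalarization with $|\varphi-w|\le1$.

Call a function $\sigma$ on $Y$ an *index* if it is ordinal-valued, bounded by a countable ordinal and increasing, and if all the sets $\{\sigma\le\alpha\}$ are open. We use three kinds of indices.

First, the indicator functions of the sets $\{w\ge i\}$, $i\in\mathbb Z$, are indices.

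Second, let $\rho_V^k$ be given by Proposition 3.2 for $K_{1/k}$, and put
$$\sigma_V^k(y)=\min_{0<s\le1}\rho_V^k(y,s).$$
Suppose that the minimum is attained at $s$ and that $\|y'-y\|\le s/2$. Then $(y',s/2)\preceq(y,s)$, so $\sigma_V^k(y')\le\sigma_V^k(y)$. Thus $\sigma_V^k$ is an index. Applying (3.1) with an $s$ that realizes $\sigma_V^k(y+h)$, we get
$$\sigma^k_{V'}(y)<\sigma^k_V(y+h)\qquad(V'\Subset V,\ y\in V'+K,\ h\in K_{1/k}). \tag{6.1}$$

Third, let $O$ be a nonempty open set with $O-K\subset O$, and let $m\in\mathbb N$. Enumerate the balls $B(c_n,r_n)\in\mathcal V$ for which $r_n\le1/m$ and $B(c_n,2r_n)\subset O$. Let $\tau_{O,m}(y)$ be the least $n$ with $y\in B(c_n,r_n)-K$, and let it be $\omega$ if there is no such $n$. This is an index, and it is finite on $O$.

Let $\mathcal S$ be the smallest family that contains the indices of the first two kinds and has the following property: if $\sigma\in\mathcal S$, $\alpha$ is a value of $\sigma$ and $m\in\mathbb N$, then $\tau_{\{\sigma\le\alpha\},m}\in\mathcal S$. This family is countable. Apply Lemma 3.3 to it, obtaining an increasing function $\chi:Y\to[0,1)$.

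On a suitable neighbourhood of any point, the first $n$ indices do not exceed their values at that point. So $\chi$ is upper semicontinuous by Lemma 3.3(i). Put
$$\varphi=\lfloor w\rfloor+\chi .$$
This function is increasing and upper semicontinuous, and $|\varphi-w|\le1$.

Let $M\subset a+K$ be nonempty and closed. Write $\inf_M\varphi=i+t$ with $i\in\mathbb Z$ and $0\le t<1$. For $\sigma\in\mathcal S$, let $\alpha(\sigma)$ be the corresponding digit of $t$. Let $(y_n)$ be a minimizing sequence. For large $n$ we have $\lfloor w(y_n)\rfloor=i$ and $\chi(y_n)\ge t$, and moreover $\chi(y_n)\to t$. By Lemma 3.3(ii),
$$\text{for each }\sigma\in\mathcal S,\qquad\sigma(y_n)=\alpha(\sigma)\quad\text{for all large }n. \tag{6.2}$$

Fix $\sigma\in\mathcal S$ and $m\in\mathbb N$, and put $O=\{\sigma\le\alpha(\sigma)\}$. By (6.2), $\tau_{O,m}$ belongs to $\mathcal S$, and $\tau_{O,m}(y_n)$ is eventually constant and finite. Hence there are $c\in Y$ and $0<r\le1/m$ such that
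$$B(c,2r)\subset\{\sigma\le\alpha(\sigma)\},\qquad y_n\in B(c,r)-K\quad\text{for all large }n. \tag{6.3}$$

We show that $(y_n)$ is Cauchy. Given $k$, use Lemma 3.1 to choose $V'\Subset V$ with $a\in V'$ and $\alpha(\sigma_V^k)\le\alpha(\sigma^k_{V'})$. Apply (6.3) with $\sigma=\sigma_V^k$ and $m=k$. For large $n$ there is $x_n\in B(c,r)$ with $y_n\le x_n$. If $\|x_n-y_n\|\ge1/k$ and $n$ is large, then (6.1) and (6.2) give
$$\alpha(\sigma^k_{V'})=\sigma^k_{V'}(y_n)<\sigma^k_V(x_n)\le\alpha(\sigma_V^k),$$
a contradiction. Therefore $\|y_n-c\|<2/k$ for all large $n$. Since $k$ is arbitrary, $(y_n)$ converges to some $x\in M$.

For each $\sigma\in\mathcal S$, (6.3) now yields
$$x\in\overline{B(c,r)-K}\subset B(c,2r)-K\subset\{\sigma\le\alpha(\sigma)\}.$$
By Lemma 3.3(iii), $\chi(x)\le t$. Taking for $\sigma$ the indicator function of $\{w\ge i+1\}$, we also get $\lfloor w(x)\rfloor\le i$. Hence $\varphi(x)\le i+t$.

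Thus every minimizing sequence converges to a minimizer. Interlacing two such sequences shows that the limit is always the same. ∎

**Corollary 6.2:** *Let $K$ be a closed regular cone in a separable F-space, and let $\varphi$ be a universal scalarization. For every nonempty closed lower bounded set $M$ and every minimizing sequence $(x_n)$ of $\varphi$ on $M$, there are $x_n'\in\operatorname{eff}M$ with $x_n'\le x_n$ and $\|x_n-x_n'\|\to0$.*

**Proof:** Let $x_n'$ minimize an exact scalarization on $(x_n-K)\cap M$. Then $x_n'\in\operatorname{eff}M$. For each $\varepsilon$, the point $x_n$ is eventually $K_\varepsilon$-efficient, and then $\|x_n-x_n'\|<\varepsilon$. ∎

**Corollary 6.3:** *Let $K$ be a closed regular cone in a separable F-space $Y$, and let $(\Omega,\mathcal A)$ be any measurable space. Let $\Gamma$ assign to each $\xi\in\Omega$ a nonempty closed lower bounded subset of $Y$. Assume that $\{\xi\mid\Gamma(\xi)\cap U\ne\emptyset\}\in\mathcal A$ for every open $U$. Then there is a measurable $x:\Omega\to Y$ with $x(\xi)\in\operatorname{eff}\Gamma(\xi)$ for all $\xi$.*

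**Proof:** By the Castaing representation theorem [3, Chapter III], there are measurable selections $x_n$ of $\Gamma$ whose values are dense in each $\Gamma(\xi)$. Let $\varphi$ be exact. By upper semicontinuity,
$$\mu(\xi):=\min_{\Gamma(\xi)}\varphi=\inf_n\varphi(x_n(\xi)),$$
so $\mu$ is measurable. Put $y_j(\xi)=x_n(\xi)$, where $n$ is the least integer with $\varphi(x_n(\xi))<\mu(\xi)+1/j$. The maps $y_j$ are measurable and converge pointwise to the minimizer. ∎

**Remarks 6.4:** (a) Take an exact $\varphi$ within $\eta$ of $w(y)=d(-y)$. Let $M$ be closed and lower bounded, and let $x_0\in M$. The minimizer $x$ of $\varphi(\cdot-x_0)$ on $M$ is efficient, and
$$\operatorname{dist}(x_0,x+K)=w(x-x_0)\le\varphi(0)+\eta\le2\eta .$$
So the translates of one function produce efficient points that dominate all of $M$ up to the error $2\eta$.

(b) Continuity and attainment cannot in general be combined. Let $Y$ be a Banach space in which $K$ is not locally compact, and let $\varphi$ be a continuous universal scalarization. Fix $u\in K\setminus\{0\}$ and numbers $t,c$ with $\varphi(0)<t<t+c<\varphi(u)$. Choose a sequence $(k_n)$ in $K$ with no convergent subsequence, so close to $0$ that $\varphi(k_n)<t$ and $\varphi(k_n+u)>t+c$. There are $s_n\in[0,1]$ with $\varphi(k_n+s_nu)=t+c/n$. The points $k_n+s_nu$ have no convergent subsequence. They form a closed subset of $K$ on which $\varphi$ has no minimum.

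## 7. Lipschitz Scalarization and Lower Estimates

In this section $Y$ is a Banach space, not necessarily separable. The cone satisfies a *lower $q$-estimate*, where $1\le q<\infty$, if there is $C$ such that
$$\Bigl(\sum_{i=1}^n\|h_i\|^q\Bigr)^{1/q}\le C\Bigl\|\sum_{i=1}^nh_i\Bigr\|\qquad(n\in\mathbb N,\ h_1,\dots,h_n\in K). \tag{7.1}$$
It is *normal* if there is $\nu$ such that $0\le x\le y$ implies $\|x\|\le\nu\|y\|$. Closed regular cones in Banach spaces are normal [9, Theorem 1.6].

The functional $N$ and the supermultiplicativity argument used below are standard devices from the theory of Banach lattices (see [11, Section 1.f]). Their link with scalarization is the following lemma.

**Lemma 7.1:** *Let $\varphi$ scalarize $H$-efficiency, let $u\in K$ and $t\in\mathbb R$, and let $S$ be a lower bounded set with*
$$\varphi(z)\le t\le\varphi(z+u)\qquad(z\in S).$$
*Suppose that $\varphi$ is uniformly continuous on $\{z+su\mid z\in S,\ 0\le s\le1\}$. Then the chains $z_0,\dots,z_n$ in $S$ with $z_i-z_{i-1}\in H$ have bounded length.*

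**Proof:** The functions $f_z(s)=\varphi(z+su)$, $z\in S$, are equicontinuous on $[0,1]$, and each takes the value $t$. By the Arzelà–Ascoli theorem they form a totally bounded subset of $C[0,1]$.

Take $\delta$ from (2.1) for $t$ and a lower bound of $S$. If $z,z'\in S$, $z'-z\in H+K$ and $f_z(s)=t$, then $f_{z'}(s)\ge t+\delta$. So the functions belonging to a chain have mutual distances at least $\delta$, and their number is bounded. ∎

**Theorem 7.2:** *Let $Y$ be a Banach space ordered by a closed cone $K$. The following assertions are equivalent:*

(a) *$K$ satisfies a lower $q$-estimate for some finite $q$.*

(b) *There is a positively homogeneous Lipschitz universal scalarization.*

(c) *Some universal scalarization is uniformly continuous on some ball.*

**Proof:** (a) ⇒ (b): For $k\in K$, let $N(k)$ be the supremum of the left side of (7.1) over all finite decompositions $k=\sum h_i$ in $K$. Then
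$$\|k\|\le N(k)\le C\|k\|,\qquad N(k+h)^q\ge N(k)^q+\|h\|^q\qquad(k,h\in K).$$
Put
$$\varphi(y)=\sup_{k\in K}\bigl(N(k)-2C\|y-k\|\bigr).$$
The expression in brackets is at most $2C\|y\|-C\|k\|$, and it equals $-2C\|y\|$ at $k=0$. So the supremum is finite and may be restricted to $\|k\|\le4\|y\|$. The function $\varphi$ is positively homogeneous and $2C$-Lipschitz.

For $A\ge0$ and $b>0$, the mean value theorem gives
$$(A^q+b^q)^{1/q}-A\ge \frac{b^q}{q(A+b)^{q-1}} .$$
Use this with $A=N(k)$ and $b=\|h\|$, and take $k+h$ in the supremum defining $\varphi(y+h)$. We obtain
$$\varphi(y+h)-\varphi(y)\ge\frac{\|h\|^q}{q\,(4C\|y\|+\|h\|)^{q-1}}\qquad(h\in K\setminus\{0\}). \tag{7.2}$$
In particular, $\varphi$ is increasing.

The right side of (7.2) increases to infinity with $\|h\|$. Applying (7.2) at the point $a$, we see that the set $\{y\ge a\mid\varphi(y)\le t+1\}$ is bounded. For $y$ in this set and $h\in K_\varepsilon$, the right side of (7.2) therefore has a positive lower bound. For all other $y\ge a$ we have $\varphi(y+h)>t+1$. Thus (2.1) holds for every $K_\varepsilon$.

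The implication (b) ⇒ (c) is trivial.

(c) ⇒ (a): By Lemma 1.1(b) the cone is regular, hence normal with some constant $\nu$. Put
$$\beta(n)=\inf\{\|h_1+\dots+h_n\|\mid h_1,\dots,h_n\in K_1\}.$$
Suppose first that $\beta(n)<2$ for all $n$. Let the universal scalarization $\varphi$ be uniformly continuous on $B(a,r)$. Take $u\in K$ with $\|u\|=r/2$, and take $t$ with $\varphi(a)<t<\varphi(a+u)$. For small $\varepsilon$, the set
$$S=\{a+z\mid z\in K,\ \|z\|\le2\nu\varepsilon\}$$
satisfies the hypotheses of Lemma 7.1 with $H=K_\varepsilon$. For each $n$ choose $h_1,\dots,h_n\in K_1$ whose sum has norm less than $2$. By normality, all the points $a+\varepsilon(h_1+\dots+h_i)$ lie in $S$. This contradicts the lemma.

Hence $\beta(m)\ge2$ for some $m\ge2$. Grouping the summands gives $\beta(nm)\ge\beta(n)\beta(m)$, so $\beta(m^j)\ge2^j$. Let $h_1,\dots,h_n\in K$ be arranged by decreasing norm, and let $k$ be their sum. For $m^j\le i<m^{j+1}$ with $i\le n$, we have
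$$2^j\|h_i\|\le\|h_1+\dots+h_{m^j}\|\le\nu\|k\|.$$
Therefore
$$\sum_i\|h_i\|^q\le\nu^q\|k\|^q\sum_{j\ge0}m^{j+1}2^{-jq}.$$
This gives (7.1) whenever $2^q>m$. ∎

**Remarks 7.3:** (a) In a normal cone, $\|\sum\pm h_i\|\le2\nu\|\sum h_i\|$ for all choices of signs. So every closed normal cone in a space of finite cotype $q$ satisfies (7.1). This includes all closed normal cones in $L_p$, $1\le p<\infty$.

(b) The usual cone of $c_0$ satisfies no lower $q$-estimate. It has continuous universal scalarizations by Theorem 6.1, but none of them is uniformly continuous on any ball. In particular, none is locally Lipschitz or continuously Fréchet differentiable.

## 8. Convexity, Uniform Continuity and Separability

Let $X$ be a reflexive Banach lattice. Give $Y=\mathbb R\times X$ the norm $|s|+\|x\|$, and put
$$K=\{(s,x)\mid s\ge\|x^-\|\},\qquad u=(1,0),\qquad H=\{(0,h)\mid h\ge0,\ \|h\|\ge1\}.$$
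The cone $K$ is closed, convex and pointed, and $u$ is an interior point.

If $0\le(s,x)\le(s',x')$, then $\|x^-\|\le s$ and $\|(x-x')^+\|\le s'-s$. Hence $0\le s\le s'$ and $\|x\|\le s'+\|x'\|$, so $K$ is normal. A closed normal cone in a Banach space containing no copy of $c_0$ is regular [12]. Thus $K$ is regular, and $H\subset K_1$ is admissible.

**Example 8.1:** *For $X=\ell_2$, no continuous quasiconvex increasing function scalarizes $H$-efficiency.* A Lipschitz universal scalarization nevertheless exists, by Remark 7.3(a).

Suppose that $\varphi$ is such a function. For $1\le s\le2$ put $f(s)=\varphi(s,0)$ and $f_n(s)=\varphi(s,-e_n)$. We have $f_n\le f$, and weak lower semicontinuity gives $f_n\to f$ pointwise. The functions are monotone and $f$ is continuous, so the convergence is uniform.

Since $(2,0)\ge(1,0)+(0,e_1)$, condition (2.1) gives $f(1)<f(2)$. Choose $t$ strictly between these values. For large $n$ there is $s_n\in[1,2]$ with $f_n(s_n)=t$. As $(s_n,-e_n)\in K$, condition (2.1) with $a=0$ gives $f(s_n)\ge t+\delta$. This contradicts the uniform convergence.

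**Example 8.2:** *Let $X$ be the $\ell_2$-sum of the spaces $\ell_\infty^n$. Then no function scalarizing $H$-efficiency is uniformly continuous on the bounded order interval $[0,2u]$.*

Indeed, the order interval $S=[0,u]$ contains $(1,-x)$ for every $x\ge0$ with $\|x\|\le1$. The unit vectors of $\ell_\infty^n$ thus give chains in $S$ with $n$ steps from $H$. Apply Lemma 7.1 with $t=\varphi(u)$.

So Lipschitz functions, such as linear functionals or the oriented distance, do not suffice in Theorem 5.1. This happens already for one fixed $H$ and a solid cone in a separable reflexive space.

**Example 8.3:** *There is a nonseparable reflexive $X$ for which no increasing function at all scalarizes $H$-efficiency.*

We use a transfinite construction of the type introduced by Szlenk [18]. Put $X_0=\{0\}$ and $X_{\alpha+1}=X_\alpha\oplus_\infty\mathbb R$. For a limit ordinal $\lambda\le\omega_1$, let $X_\lambda$ be the $\ell_2$-sum of the $X_\alpha$, $\alpha<\lambda$. These are reflexive Banach lattices. Let $B_\alpha^+$ be the positive part of the closed unit ball of $X_\alpha$.

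Suppose that an ordinal-valued function $R$ on $B_\alpha^+$ satisfies
$$R(x')<R(x)\quad\text{whenever }x\le x',\ \|x'-x\|\ge1. \tag{8.1}$$
Then $R(0)\ge\alpha$, by induction on $\alpha$. At a successor stage, the induction hypothesis applied to $x\mapsto R(x,1)$ gives $R(0,0)>R(0,1)\ge\alpha$. At a limit stage, restrict $R$ to the summands.

Now take $X=X_{\omega_1}$, and suppose that $\varphi$ scalarizes $H$-efficiency. Let $\delta(t)$ be given by (2.1) with $a=0$. Define
$$t_0=\varphi(0),\qquad t_{\alpha+1}=t_\alpha+\delta(t_\alpha),$$
and take suprema at limit ordinals. A strictly increasing transfinite sequence of reals is countable. So the process reaches $+\infty$ at some countable limit ordinal $\gamma$.

For $y\in K$, let $r(y)<\gamma$ be the ordinal determined by $t_{r(y)}\le\varphi(y)<t_{r(y)+1}$. By (2.1), $r(y)<r(y+h)$ for all $h\in H$. Hence $R(x)=r(1,-x)$ satisfies (8.1) on $B^+_{\omega_1}$. This gives $\omega_1\le R(0)<\gamma$, which is impossible.

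The proof of (d) ⇒ (b) in Theorem 6.1 did not use separability, so this regular cone has no exact scalarization either. Separability therefore cannot be omitted from Theorem 5.1 or Theorem 6.1.
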